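\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,enumitem,microtype}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\ind}[1]{\bm{1}\{#1\}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\trans}{^{\prime}}
\newcommand{\low}{\mathrm{low}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{remark}{Remark}
\allowdisplaybreaks

\title{Outliers and Limit Distributions: Optimally-Transported GMM with Moments of Degree Three or More}
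\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When moment functions grow faster than quadratically, the population objective of the optimally-transported generalized method of moments (OTGMM) can be zero at every parameter value although the model is misspecified. The sample problem still has a global minimizer, and we ask what it estimates. For polynomial moments that first fail at degree $\kappa\geq3$, we show that its limit solves a different optimization problem, in which the moment conditions are met by creating outliers of size $n^{1/\kappa}$. If the solutions of that problem are nondegenerate, OTGMM moves a bounded number of extreme observations by this order and all others by $o(1)$, and the estimation error multiplied by $n^{1/\kappa}$ is asymptotically an affine function of those few observations. For one pair of cubic moment functions, every distribution with a finite sixth moment occurs as a limit distribution. For another pair, the estimator converges to no constant. In linear regression, OTGMM converges to the OLS coefficient however many polynomial instruments are added. We also find the sharp threshold of misspecification at which the outliers appear.
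\end{abstract}

\section{Introduction}
\label{sec:introduction}

\citet{SS} introduce optimally-transported GMM (OTGMM) for overidentified models whose moment conditions fail because the variables are observed with error. The method replaces each observation $x_i$ by an adjusted value $z_i$ and reports the parameter at which the sample moment conditions can be met with the least squared adjustment. Its target is the minimizer of a population transport cost $Q(\theta)$. In a comment on that study, \citet[Section~7.1]{Kato} gives a moment function for which the population cost has infimum zero and no minimizer, because a vanishing amount of mass can be sent very far away. \citet[Section~S2.1.2]{Lin} note the same degeneracy for Wasserstein projections and exclude moment functions that grow faster than quadratically. The sample OTGMM problem does not degenerate in this way. It cannot move less mass than $1/n$, and it has a global minimizer whenever it is feasible.

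In this study, we ask what this global minimizer estimates, and how it is distributed, when the population problem degenerates. We answer both questions for moment functions that are polynomials in the data. Such models are close to the purpose of OTGMM, since moments of third and higher order are a standard tool for errors in variables \citep{Geary,Lewbel,EW}. Existing results do not cover them under fixed misspecification. The large-error results of \citet{SS} and \citet{Kato} concern solutions of modified moment equations that use, for each observation, the nearest solution of a first-order condition. We show that the global minimizer uses other solutions.

\subsection{Limits and Limit Distributions}

Our first result concerns models in which the leading terms of the moments of degree three or more can take either sign. These moments then have no effect on the limit of the minimized cost, and the estimator is asymptotically confined to the values that it would select if they were deleted (Proposition~\ref{prop:low}). \citet[Section~5.1]{Kato} shows that OTGMM returns the attenuated OLS coefficient in a just-identified regression and observes that overidentification can prevent a solution with zero cost. We show that adding polynomial instruments, in any number, removes none of the attenuation (Corollary~\ref{cor:ols}).

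When the moments of degree at most two do not determine the parameter, a finer analysis is needed. Let $\kappa\geq3$ be the lowest degree at which the population moment conditions become inconsistent. Under a rank or sign condition, the minimized cost has exact order $n^{2/\kappa-1}$, and the estimator approaches the solutions of a deterministic problem that we call the \emph{outlier problem} (Theorem~\ref{thm:limit}). Our main result, Theorem~\ref{thm:representation}, shows that if these solutions are nondegenerate and finite in number, then
\[
n^{1/\kappa}(\widehat\theta_n-\theta^*)=b+\sum_{j=1}^rA_jx_{I_j}+o(1)\qquad\text{almost surely}.
\]
Here $r$ is bounded, and $x_{I_1},\ldots,x_{I_r}$ are the observations that are most extreme in certain fixed directions. A few observations thus take the place of the average of influence functions that describes GMM. The only moment assumption is the usual one that gives the moment functions finite variance.

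We verify the conditions in two models with one parameter and two cubic moments. In the first, every distribution with a finite sixth moment is the limit distribution of $n^{1/3}(\widehat\theta_n-\theta^*)$ for some distribution of the data (Proposition~\ref{prop:every}). In the second, the estimator is asymptotically equally likely to be near either of two distant values (Proposition~\ref{prop:nolimit}).

\subsection{The Size of Misspecification at Which Outliers Appear}

For small errors, \citet{SS} approximate OTGMM by GMM with a particular weighting matrix. We determine where this approximation stops describing the global minimizer. If $k$ is the highest degree in the model, the change occurs at misspecification of order $n^{-(k-2)/(2k-2)}$, which is $n^{-1/4}$ for cubic moments. Theorem~\ref{thm:threshold} gives the exact constant and shows that the solution jumps there.

\subsection{Organization}

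Section~\ref{sec:setup} defines the estimator and the models. Section~\ref{sec:low} treats the role of the moments of degree at most two, Section~\ref{sec:limit} the limit of the estimator, and Section~\ref{sec:distribution} its distribution. The threshold is derived in Section~\ref{sec:threshold}, and Section~\ref{sec:conclusion} concludes. Related results on empirical likelihood and on large deviations are discussed in Sections~\ref{sec:el} and~\ref{sec:ld}. The examples are proved in the text and the general results in the appendices.

\section{OTGMM and the Models Studied Here}
\label{sec:setup}

\subsection{Setup}

We use the notation of \citet{Kato}. The observed vector $x\in\R^{d_x}$ has distribution $\mu_x$, the parameter set $\Theta\subset\R^{d_\theta}$ is compact, and $g(z,\theta)\in\R^{d_g}$ has components $g_a$. We write $\norm{\cdot}$ for the Euclidean norm, a prime for transpose, $\bbV$ for variance, and $\widehat\E$ for a sample average. Set $m(\theta)=\E[g(x,\theta)]$ and $H(z,\theta)=\partial_{z\trans}g(z,\theta)$. Every coordinate may be adjusted, and there is no support restriction.

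The population cost $Q(\theta)$ is the infimum of $\frac12\E[\norm{z-x}^2]$ over joint distributions of $(z,x)$ with $x\sim\mu_x$ and $\E[g(z,\theta)]=0$. The OTGMM estimator solves
\begin{equation}
\min_{\theta\in\Theta,\ z_1,\ldots,z_n\in\R^{d_x}}\ \frac12\widehat\E[\norm{z-x}^2]
\quad\text{subject to}\quad\widehat\E[g(z,\theta)]=0.
\label{eq:primal}
\end{equation}
Let $\widehat Q_n^*$ denote the value of \eqref{eq:primal}. For continuous $g$, the feasible set is closed and the objective is coercive in $z_1,\ldots,z_n$, so the value is attained if the problem is feasible. Throughout, $(\widehat\theta_n,z_1,\ldots,z_n)$ denotes a global minimizer. Almost-sure statements hold simultaneously for all choices of minimizers, and statements in probability or in distribution hold for every measurable choice.

\subsection{Polynomial Moment Functions}

We assume throughout that each $g_a(z,\theta)$ is a polynomial in $z$ whose coefficients are three times continuously differentiable on an open set containing $\Theta$. Its degree $k_a$ is the highest degree of a monomial whose coefficient is not identically zero, and $k=\max_ak_a\geq3$. Except in Section~\ref{sec:threshold}, the observations $x_1,x_2,\ldots$ are i.i.d.\ with $\E[\norm{x}^{2k}]<\infty$.

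For a polynomial $f$ in $z$, let $f^{[l]}$ denote its homogeneous part of degree $l$. We say that the moments of degree $l$ are \emph{two-sided} at $\theta$ if every nontrivial linear combination of the forms $g_a^{[l]}(\cdot,\theta)$ with $k_a=l$ takes both positive and negative values. For odd $l$, this means only that the forms are linearly independent.

Let $\ell^2$ denote the space of sequences $w=(w_1,w_2,\ldots)$ in $\R^{d_x}$ with $\norm{w}^2=\sum_j\norm{w_j}^2<\infty$. Finite sequences are extended by zeros. A sequence is \emph{sorted} if $\norm{w_1}\geq\norm{w_2}\geq\cdots$.

\section{The Role of the Moments of Degree at Most Two}
\label{sec:low}

Let $g_\low$ collect the components with $k_a\leq2$, and let $H_\low$ and $Q_\low$ be the Jacobian and population cost of the model that contains only these components. If there are none, $Q_\low$ is identically zero and conditions on $H_\low$ are void.

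\begin{proposition}[Deleting the moments of higher degree]\label{prop:low}
Suppose that $\bbV(x)$ is nonsingular. Let $\theta^\circ$ minimize $Q_\low$ over $\Theta$, and suppose that $Q_\low(\theta^\circ)$ is finite and is attained by some $z^\circ$ for which $\E[H_\low(z^\circ,\theta^\circ)H_\low(z^\circ,\theta^\circ)\trans]$ is nonsingular. Suppose that the moments of each degree $l\geq3$ are two-sided at $\theta^\circ$. Then, $Q(\theta^\circ)=Q_\low(\theta^\circ)$. Moreover, almost surely, \eqref{eq:primal} is feasible for all large $n$, $\widehat Q_n^*\to Q_\low(\theta^\circ)$, and every limit point of $\widehat\theta_n$ minimizes $Q_\low$.
\end{proposition}

Appendix~\ref{app:low} gives the proof. In particular, if all moments have degree at least three and are two-sided everywhere, then $Q(\theta)=0$ for every $\theta$, however badly the model fits.

We apply the proposition to a regression. Write $x=(y,x_R\trans)\trans$ and $\theta=(\alpha,\beta\trans)\trans$, and consider
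\begin{equation}
g(x,\theta)=\phi(x_R)(y-\alpha-\beta\trans x_R),
\label{eq:regression}
\end{equation}
where the vector $\phi(x_R)$ consists of the constant one, the coordinates of $x_R$, and any finite collection of distinct monomials in $x_R$ of degree at least two.

\begin{corollary}[Polynomial instruments do not reduce attenuation]\label{cor:ols}
In model \eqref{eq:regression}, suppose that $\bbV(x)$ is nonsingular and that $\Theta$ contains the population OLS coefficient $\theta_{\mathrm{OLS}}$. Then, $\widehat\theta_n\to\theta_{\mathrm{OLS}}$ almost surely.
\end{corollary}

\begin{proof}
The components of $g_\low$ are the OLS moments. Since convergence in $L^2$ implies convergence of first and second moments, $Q_\low$ vanishes only at $\theta_{\mathrm{OLS}}$, where it is attained by $z^\circ=x$. For $\eta\neq0$, the polynomial $\eta\trans g_\low$ is not constant, so its gradient is a nonzero affine function. This gradient cannot vanish almost surely because $\bbV(x)$ is nonsingular. Hence, $\E[H_\low H_\low\trans]$ is nonsingular. A nontrivial combination of leading forms of a given degree is $p(x_R)(y-\beta\trans x_R)$ for a nonzero polynomial $p$, and it takes both signs as $y$ varies. Proposition~\ref{prop:low} applies.
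\end{proof}

For example, let $y=\beta_0z_R+\varepsilon_y$ and $x_R=z_R+u$, where $z_R$, $u$, and $\varepsilon_y$ are independent, centered, and nondegenerate. The latent pair $(y,z_R)$ satisfies all the moment conditions, as the interpretation of OTGMM supposes. If $\E[z_R^3]\neq0=\E[u^3]$, the instruments $1$ and $x_R^2$ even identify $\beta_0$ from the observed data. The OTGMM slope nevertheless converges to $\beta_0\bbV(z_R)/(\bbV(z_R)+\bbV(u))$.

\section{The Value Selected by the Global Minimizer}
\label{sec:limit}

\subsection{The Outlier Problem}

In this section and the next, $m(\theta)=0$ has no solution in $\Theta$. Define the \emph{degree of misspecification} $\kappa$ as the smallest integer for which the equations $m_a(\theta)=0$ with $k_a\leq\kappa$ have no common solution in $\Theta$. Proposition~\ref{prop:low} addresses the case $\kappa\leq2$, and we now suppose that $\kappa\geq3$.

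An observation placed at $n^{1/\kappa}w_j$ changes a sample moment of degree $\kappa$ by an amount of order one, at a cost of about $n^{2/\kappa-1}\norm{w_j}^2/2$. Its effect on moments of lower degree vanishes. Its effect on moments of higher degree diverges unless other outliers cancel it. This suggests setting $l_a=\max\{k_a,\kappa\}$ and
\begin{equation}
F_a(\theta,w)=\ind{l_a=\kappa}\,m_a(\theta)+\sum_jg_a^{[l_a]}(w_j,\theta),
\label{eq:F}
\end{equation}
and defining the outlier problem by
\begin{equation}
C^*=\inf\Big\{\tfrac12\norm{w}^2:\ \theta\in\Theta,\ w\in\ell^2,\ F(\theta,w)=0\Big\}.
\label{eq:outlier}
\end{equation}
The constraints rank the moments by degree. Those of degree below $\kappa$ must hold for the observed distribution. Those of degree $\kappa$ are repaired by the outliers. For those of higher degree, the population value $m_a(\theta)$ does not enter.

We call a feasible point $(\theta,w)$ \emph{regular} if $w$ has finitely many nonzero entries and the Jacobian of $F$ has full row rank. The Jacobian is taken with respect to those entries and, if $\theta$ is an interior point of $\Theta$, also with respect to $\theta$.

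\begin{proposition}[Solutions of the outlier problem]\label{prop:structure}
Let $\kappa\geq3$.
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:outlier} is feasible if the moments of each degree $l\geq\kappa$ are two-sided at some $\theta$ satisfying $m_a(\theta)=0$ for all $a$ with $k_a<\kappa$.
\item If the problem is feasible, then it has a minimizer and $C^*>0$.
\item If $\kappa=k$, then the number of nonzero entries of any minimizer is at most the number of moments of degree $k$.
\end{enumerate}
\end{proposition}

\subsection{Convergence of Global Minimizers}

Let $\widehat w_n\in\ell^2$ be the sequence obtained by sorting the scaled adjustments $n^{-1/\kappa}(z_i-x_i)$.

\begin{theorem}[Limit of the OTGMM estimator]\label{thm:limit}
Let $\kappa\geq3$. Suppose that \eqref{eq:outlier} has a minimizer $(\theta^\circ,w^\circ)$ satisfying one of the following conditions:
\begin{enumerate}[label=(\alph*)]
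\item The point $(\theta^\circ,w^\circ)$ is regular.
\item The moments of each degree $l\geq\kappa$ are two-sided at $\theta^\circ$. If there are moments of degree below $\kappa$, then $\theta^\circ$ is interior and the Jacobian of their expectations at $\theta^\circ$ has full row rank.
\end{enumerate}
Then, almost surely, \eqref{eq:primal} is feasible for all large $n$, we have $n^{1-2/\kappa}\widehat Q_n^*\to C^*$, and the distance in $\Theta\times\ell^2$ from $(\widehat\theta_n,\widehat w_n)$ to the set of minimizers of \eqref{eq:outlier} converges to zero.
\end{theorem}

Both results are proved in Appendix~\ref{app:limit}. If all moments have the same odd degree and their leading forms are linearly independent at every $\theta$, the theorem applies to every misspecified distribution with $\E[\norm{x}^{2k}]<\infty$, with no further condition.

The minimized cost converges to zero although the misspecification is fixed. It therefore does not estimate the size of the errors in the variables. Because the convergence of $\widehat w_n$ is in norm, an arbitrarily large share of this cost comes from a bounded number of observations.

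\section{The Asymptotic Distribution}
\label{sec:distribution}

\subsection{Representation through Extreme Observations}

For $w=(w_1,\ldots,w_r)$ and a multiplier $\nu\in\R^{d_g}$, write $\xi=(\theta,w,\nu)$ and define
\begin{align*}
\cL_0(\xi)&=\tfrac12\norm{w}^2-\nu\trans F(\theta,w),\\
\cL_1(\xi)&=\sum_a\nu_a\Big(\ind{l_a=\kappa+1}\,m_a(\theta)+\sum_{j=1}^rg_a^{[l_a-1]}(w_j,\theta)\Big)+D(\theta,\nu),\\
D(\theta,\nu)&=\frac12\E\Big[\Big\lVert\sum_{a:\,l_a=3}\nu_a\partial_zg_a(x,\theta)\Big\rVert^2\Big].
\end{align*}
The function $\cL_0$ is the Lagrangian of \eqref{eq:outlier}, and $\cL_1$ describes the correction of order $n^{-1/\kappa}$. The term $D$ comes from the small adjustments of the remaining observations and is zero unless $\kappa=3$.

Consider a minimizer of \eqref{eq:outlier} with parameter $\theta^*$ and finitely many nonzero entries $w^*=(w_1^*,\ldots,w_r^*)$. We call it \emph{nondegenerate} if $\theta^*$ is interior and there is a $\nu^*$ such that $\xi^*=(\theta^*,w^*,\nu^*)$ is a stationary point of $\cL_0$ with nonsingular Hessian $K=\partial_{\xi\xi\trans}\cL_0(\xi^*)$. This is the usual condition in the sensitivity analysis of constrained problems \citep{Fiacco}. It implies regularity, because the $\nu\nu$ block of $K$ is zero. Let $b$ be the $\theta$ block of $K^{-1}\partial_\xi\cL_1(\xi^*)$, and let $A_j$ be the $(\theta,w_j)$ block of $K^{-1}$. For distinct indices $I=(I_1,\ldots,I_r)$ in $\{1,\ldots,n\}$, define
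\[
T(\xi^*,I)=\cL_1(\xi^*)+\sum_{j=1}^r(w_j^*)\trans x_{I_j}.
\]

\begin{theorem}[Asymptotic representation]\label{thm:representation}
Let $\kappa\geq3$. Suppose that \eqref{eq:outlier} is feasible, that all its minimizers are nondegenerate, and that the set $\Xi$ of the corresponding points $\xi^*$ is finite. Let $T_n^*$ be the maximum of $T(\xi^*,I)$ over $\xi^*\in\Xi$ and $I$. Then, almost surely, there are $\xi^*\in\Xi$ and distinct indices $I=(I_1,\ldots,I_r)$, both depending on $n$ and on the global minimizer, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Exactly $r$ observations are moved far:
\[
\max_{j\leq r}\norm{n^{-1/\kappa}(z_{I_j}-x_{I_j})-w_j^*}\to0,
\qquad
\max_{i\notin I}\norm{z_i-x_i}\to0.
\]
\item The estimator satisfies
\begin{equation}
n^{1/\kappa}(\widehat\theta_n-\theta^*)=b+\sum_{j=1}^rA_jx_{I_j}+o(1).
\label{eq:representation}
\end{equation}
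\item The pair $(\xi^*,I)$ satisfies $T(\xi^*,I)=T_n^*+o(1)$, and
\[
n^{1-2/\kappa}\widehat Q_n^*=C^*-n^{-1/\kappa}T_n^*+o(n^{-1/\kappa}).
\]
\end{enumerate}
\end{theorem}

Appendix~\ref{app:representation} gives the proof. By part~(iii), the observations that are moved are those already lying farthest in the directions $w_j^*$, up to an error $o(1)$ and subject to the indices being distinct. If the outlier problem has several solutions, the sample extremes also decide which one is selected. The sampling errors of averages are of smaller order than $n^{-1/\kappa}$ and do not appear in \eqref{eq:representation}.

\begin{remark}[The nearest solution of the first-order condition is not used]
The proof shows that the multiplier of \eqref{eq:primal} is $\lambda_a=n^{(2-l_a)/\kappa}(\nu_a^*+o(1))$. By \eqref{eq:as} below, $H(x_i+u,\widehat\theta_n)\trans\lambda\to0$ uniformly over $i\leq n$ and $\norm{u}\leq1$. Brouwer's theorem then gives a solution of the first-order condition $z-H(z,\widehat\theta_n)\trans\lambda=x_i$ within $o(1)$ of every $x_i$. The rule in Theorem~4 of \citet{SS}, which takes the nearest solution, therefore does not return $z_{I_j}$ for large $n$.
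\end{remark}

\subsection{A Model with an Arbitrary Limit Distribution}
\label{sec:every}

Let $x=(y_1,y_2)\trans$ contain two measurements of a latent variable whose third moment is $\theta$, and consider
\begin{equation}
g(x,\theta)=\begin{pmatrix}y_1^2y_2-\theta\\ y_1y_2^2-\theta\end{pmatrix}.
\label{eq:repeated}
\end{equation}
Set $s=y_1+y_2$ and $t=y_2-y_1$, and define $\theta^*=\E[s^3-st^2]/8$ and $\rho=(\E[s^2t-t^3])^{1/3}$. The model is misspecified exactly when $\rho\neq0$. Let $\Theta$ be any compact interval with $\theta^*$ in its interior. GMM with the identity weighting matrix estimates $\theta^*$ by the sample average $\widehat\E[s^3-st^2]/8$, which is asymptotically normal at rate $\sqrt n$.

\begin{proposition}[Every distribution is a limit distribution]\label{prop:every}
In model \eqref{eq:repeated}, suppose that $\rho>0$ and that the difference between the two largest of $t_1,\ldots,t_n$ is bounded away from zero in probability. Let $J$ be the index of the largest. Then,
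\begin{equation}
n^{1/3}(\widehat\theta_n-\theta^*)=-\frac{3\rho^2}{40}\,s_J-\frac{\E[st(s^2+t^2)]}{6\rho}+o_p(1).
\label{eq:every}
\end{equation}
Consequently, for every real random variable $Y$ with $\E[Y^6]<\infty$, there is a distribution of $x$ under which $n^{1/3}(\widehat\theta_n-\theta^*)\xrightarrow{d}Y$.
\end{proposition}

\begin{proof}
Using $(s,t)$ as coordinates doubles every transport cost, and a nonsingular linear combination of the moments preserves the feasible set. Neither changes $\widehat\theta_n$. We may therefore take $g_1=s^3-st^2-8\theta$ and $g_2=t^3-s^2t$, so that $m_1(\theta)=8(\theta^*-\theta)$, $m_2=-\rho^3$, and $\kappa=k=3$.

For $v\in\R^2$, we have $g_2(v)\leq\norm{v}^3$, with equality only on the nonnegative $t$ axis. A feasible point of \eqref{eq:outlier} thus satisfies $\rho^3\leq\sum_j\norm{w_j}^3\leq\norm{w}^3$. Equality holds only if $w$ has the single nonzero entry $(0,\rho)\trans$, in which case $F_1=0$ gives $\theta=\theta^*$. This is the unique minimizer, and $\nu^*=(0,1/(3\rho))\trans$. In the order $(\theta,s,t,\nu_1,\nu_2)$, we have
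\[
K=\begin{pmatrix}
0&0&0&8&0\\
0&5/3&0&\rho^2&0\\
0&0&-1&0&-3\rho^2\\
8&\rho^2&0&0&0\\
0&0&-3\rho^2&0&0
\end{pmatrix}.
\]
This matrix is nonsingular, and the first row of its inverse is $(3\rho^4/320,\,-3\rho^2/40,\,0,\,1/8,\,0)$. Here $\cL_1=D$ depends only on $\nu$, and
\[
\partial_{\nu_1}\cL_1(\xi^*)=\frac{\E[(\partial_zg_1)\trans\partial_zg_2]}{3\rho}=-\frac{4\,\E[st(s^2+t^2)]}{3\rho}.
\]
Theorem~\ref{thm:representation}(ii) gives \eqref{eq:every} with $I_1$ in place of $J$. Part~(iii) gives $t_{I_1}=t_J+o(1)$, so $I_1=J$ with probability approaching one.

For the last statement, let $e_1$ and $e_2$ be independent standard exponential variables, and set
\begin{equation}
t=e_1-2e_2+1.
\label{eq:t}
\end{equation}
Then, $\E[t]=0$, $\E[t^3]=-14$, and $\Pr(t>v)=e^{1-v}/3$ for $v\geq1$. The difference between the two largest values therefore converges in distribution to a standard exponential variable. If $s$ is independent of $t$, then $\rho^3=14$ and $s_J$ has the distribution of $s$. The limit in \eqref{eq:every} is then the distribution of $-3\rho^2s/40+\rho^2\E[s]/6$. This variable equals $Y$ when
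\[
s=-\frac{40}{3\rho^2}(Y-\E[Y])+\frac{120}{11\rho^2}\E[Y].\qedhere
\]
\end{proof}

The distribution in the proof has the form for which OTGMM was designed. The vector $x$ is the sum of the latent vector $(s/2,s/2)\trans$, which satisfies both moment conditions, and the independent centered error $(-t/2,t/2)\trans$. If $\E[Y]=0$, then $\theta^*$ is the latent parameter.

The rate can also be slower than $n^{1/3}$. Let $t=V-\E[V]$, where $\Pr(V>v)=v^{-\alpha}$ for $v\geq1$ and $\alpha>6$, and let $s=2t+\zeta$ with $\zeta$ an independent standard normal variable. Then, $\rho^3=3\E[t^3]>0$, and the difference between the two largest $t_i$ diverges in probability. By \eqref{eq:every}, $n^{1/3-1/\alpha}(\widehat\theta_n-\theta^*)$ converges in distribution to $-3\rho^2/20$ times a Fr\'echet variable with index $\alpha$.

\subsection{A Model with No Pseudo-True Value}

For two variables with a common mean, \citet[Section~5.2]{Kato} shows that OTGMM selects an average of the two observed means. The result is different for a common third moment,
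\begin{equation}
g(x,\theta)=(y_1^3-\theta,\ y_2^3-\theta)\trans.
\label{eq:common}
\end{equation}

\begin{proposition}[Two limit points]\label{prop:nolimit}
In model \eqref{eq:common}, let $y_1$ and $-y_2$ be independent copies of the variable in \eqref{eq:t}, and let $\Theta=[-15,15]$. Then, $\widehat\theta_n$ converges in distribution to the uniform distribution on $\{-14,14\}$.
\end{proposition}

\begin{proof}
Set $\rho=28^{1/3}$. The constraints in \eqref{eq:outlier} are $\sum_jw_{j1}^3=\theta+14$ and $\sum_jw_{j2}^3=\theta-14$, so
\[
\norm{w}^2\geq\abs{\theta+14}^{2/3}+\abs{\theta-14}^{2/3}\geq\rho^2.
\]
Equality holds only for $\theta=14$ with the single entry $(\rho,0)\trans$ and for $\theta=-14$ with the single entry $(0,-\rho)\trans$. At the first point, $\nu^*=(1,-1)\trans/(3\rho)$. A vector $(\dot\theta,\dot w_{11},\dot w_{12},\dot\nu_1,\dot\nu_2)$ in the kernel of $K$ satisfies
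\[
\dot\nu_1+\dot\nu_2=0,\quad\dot w_{11}+3\rho^2\dot\nu_1=0,\quad\dot w_{12}=0,\quad\dot\theta=3\rho^2\dot w_{11},\quad\dot\theta=0,
\]
and hence is zero. The symmetry $(y_1,y_2,\theta)\mapsto(-y_2,-y_1,-\theta)$ shows that the second point is also nondegenerate and has the same value of $\cL_1$. The maxima of $T$ at the two points thus differ by $\rho(\max_iy_{i1}-\max_i(-y_{i2}))$. This converges in distribution to $\rho$ times the difference of two independent Gumbel variables, which is symmetric and has no atom. By Theorem~\ref{thm:representation}(iii), each point is selected with probability approaching $1/2$.
\end{proof}

\subsection{Relation to Empirical Likelihood}
\label{sec:el}

The closest earlier results concern empirical likelihood. \citet{Schennach07} shows that it can lose root-$n$ convergence under misspecification when the moment functions are unbounded, and attributes this to large weights on a few extreme observations. For a scalar constraint at a given parameter value, \citet{GC} prove that one extreme observation receives a much larger weight than all others, and they determine its size. OTGMM moves observations instead of reweighting them, but Theorem~\ref{thm:representation} shows that it concentrates its adjustment in a similar way when the moments outgrow the transport cost. For OTGMM, the theorem allows several constraints and gives the rate and distribution of the parameter estimator itself.

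\section{The Threshold for Small Errors}
\label{sec:threshold}

\subsection{Misspecification That Vanishes with the Sample Size}

For each $n$, let $x_1,\ldots,x_n$ be i.i.d.\ with distribution $\mu_n$. Suppose that $\mu_n$ converges weakly to $\mu_x$ and that $\sup_n\E_{\mu_n}[\norm{x}^{2k}]<\infty$. Under $\mu_x$, suppose that $m(\theta)=0$ has a unique solution $\theta_0$, that $\theta_0$ is interior, that $G=\partial_{\theta\trans}m(\theta_0)$ has full column rank, and that $M=\E[H(x,\theta_0)H(x,\theta_0)\trans]$ is positive definite. Set
\[
\delta_n=n^{-(k-2)/(2k-2)},\qquad R_n=\sqrt n\,\delta_n=n^{1/(2k-2)},
\]
and suppose that $\E_{\mu_n}[g(x,\theta_0)]/\delta_n\to\tau\Delta$ for a direction $\Delta\in\R^{d_g}$ and a size $\tau\geq0$. For $w\in\ell^2$, define $S(w)=\sum_jg^{[k]}(w_j,\theta_0)$ and
\begin{align*}
\Pi&=M^{-1}-M^{-1}G(G\trans M^{-1}G)^{-1}G\trans M^{-1},\\
h(w)&=-(G\trans M^{-1}G)^{-1}G\trans M^{-1}(\tau\Delta+S(w)),\\
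\Psi(w)&=\tfrac12\norm{w}^2+\tfrac12(\tau\Delta+S(w))\trans\Pi(\tau\Delta+S(w)).
\end{align*}
The values $h(0)$ and $\Psi(0)$ are the scaled bias and cost given by the small-error approximation, that is, by GMM with weighting matrix $M^{-1}$. With $\inf\emptyset=\infty$, define
\begin{equation}
\tau_c=\inf\left\{\frac{\norm{w}^2+S(w)\trans\Pi S(w)}{-2\Delta\trans\Pi S(w)}:\ w\in\ell^2,\ \Delta\trans\Pi S(w)<0\right\}.
\label{eq:tauc}
\end{equation}
In this section, $\widehat w_n$ denotes the sorted sequence of the vectors $(z_i-x_i)/R_n$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Under the conditions of this section, \eqref{eq:primal} is feasible with probability approaching one, $\Psi$ has a minimizer, $\widehat Q_n^*/\delta_n^2\xrightarrow{p}\min\Psi$, and
\[
\inf_{w\in\argmin\Psi}\Big(\norm{(\widehat\theta_n-\theta_0)/\delta_n-h(w)}+\sup_j\norm{\widehat w_{n,j}-w_j}\Big)\xrightarrow{p}0.
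\]
The threshold $\tau_c$ is positive, and it is finite if and only if $\Delta\trans\Pi g^{[k]}(v,\theta_0)<0$ for some $v\in\R^{d_x}$.
\begin{enumerate}[label=(\roman*)]
\item If $\tau<\tau_c$, then $w=0$ is the unique minimizer of $\Psi$.
\item If $\tau>\tau_c$, then $\min\Psi<\Psi(0)$. Every nonzero entry of a minimizer has norm at least $c\,\tau^{-1/(k-2)}$, where $c>0$ does not depend on $\tau$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:threshold} gives the proof. Below the threshold, the small-error approximation is correct to first order. Above it, some observation is moved by an amount of order $R_n$. The scaled size of this adjustment does not tend to zero as $\tau\downarrow\tau_c$.

With one overidentifying restriction, $\tau_c$ has a closed form. Write $\Pi=\gamma\gamma\trans$, normalize $\gamma\trans\Delta=-1$, and suppose that $\bar p=\max_{\norm{v}=1}\gamma\trans g^{[k]}(v,\theta_0)>0$. Since $\gamma\trans S(w)\leq\bar p\norm{w}^k$, with equality for a suitable single entry, \eqref{eq:tauc} becomes
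\[
\tau_c=\min_{\sigma>0}\frac{(\sigma/\bar p)^{2/k}+\sigma^2}{2\sigma}
=\frac{k-1}{k-2}\Big(\frac{k-2}{k}\Big)^{k/(2k-2)}\bar p^{\,-1/(k-1)}.
\]
The minimum is attained at $\sigma=\tau_c(k-2)/(k-1)$. When the outlier first appears, it thus accounts for the fraction $(k-2)/(k-1)$ of the discrepancy.

For example, let $g(z,\theta)=(z-\theta,(z-\theta)^3)\trans$, let $\mu_x$ be standard normal, and let $\mu_n$ have mean zero. Then, $\gamma=\pm(-3,1)\trans/\sqrt{18}$ and $\bar p=1/\sqrt{18}$. The threshold for the absolute third moment of $\mu_n$ is $2\cdot6^{3/4}n^{-1/4}$. This asymptotic formula gives about $0.77$ at $n=10^4$ and $0.24$ at $n=10^6$. It suggests that, for moderate skewness, the outliers would not be seen in simulations with small samples.

\subsection{Relation to Large Deviations}
\label{sec:ld}

The competition between many small changes and one large change is known from large deviations of sums with stretched-exponential tails \citep{Nagaev}. The $k$th power of a Gaussian variable has such a tail, and the transition for sums of these powers occurs at deviations of order $n\delta_n$. With one restriction, $\min\Psi$ has the form of the rate function at that transition \citep{Brosset}. The scaling and the scalar minimization above thus come from that literature. Theorem~\ref{thm:threshold} shows that they govern the OTGMM problem, with several constraints and an estimated parameter, and its proof does not use large deviation results.

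\section{Conclusion}
\label{sec:conclusion}

With polynomial moments of degree three or more, the population transport cost need not describe what OTGMM estimates. Under the conditions given here, the global minimizer ranks the moments by degree and repairs the first degree that fails by moving a few extreme observations. Its limit solves the outlier problem, and its error is determined by the observations that it moves. This behavior begins once the misspecification exceeds an explicit multiple of $n^{-(k-2)/(2k-2)}$. Normal approximations and the interpretation of $x_i-z_i$ as measurement errors are then not justified in general.

Our results concern global minimizers without support restrictions, and a local algorithm started at $z_i=x_i$ may return another point. The nondegeneracy in Theorem~\ref{thm:representation} must be checked in each model, as we did in two. Theorems~\ref{thm:limit} and~\ref{thm:representation} do not cover models whose outlier problem is infeasible, which can occur when a leading form such as $z^4$ has only one sign.

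\appendix

\section{Auxiliary Results}
\label{app:auxiliary}

Set $X_n=1+\max_{i\leq n}\norm{x_i}$, and let $C$ denote constants that do not depend on $n$. In the first two lemmas, $3\leq l\leq k$, and $f(z,\theta)$ is a polynomial of degree at most $l$ in $z$ with coefficients continuous on $\Theta$.

\begin{lemma}\label{lem:taylor}
Let $\cB\subset\{1,\ldots,n\}$, $R\geq X_n$, and $\sum_{i\in\cB}\norm{u_i}^2\leq R^2$. Uniformly in $\theta$, which we omit from the notation, we have
\begin{gather*}
\Big|\sum_{i\in\cB}\big(f(x_i+u_i)-f(x_i)-\partial_zf(x_i)\trans u_i-f^{[l]}(u_i)\big)\Big|\leq CX_nR^{l-1},\\
\Big|\sum_{i\in\cB}\partial_zf(x_i)\trans u_i\Big|\leq C\big(1+\widehat\E[\norm{x}^{2k-2}]\big)^{1/2}\sqrt n\,R.
\end{gather*}
\end{lemma}

\begin{proof}
The Taylor term of order $l$ is $f^{[l]}(u_i)$. For $2\leq j<l$, the terms of order $j$ sum in absolute value to at most $CX_n^{l-j}\sum_i\norm{u_i}^j\leq CX_n^{l-j}R^j\leq CX_nR^{l-1}$. The second bound is the Cauchy--Schwarz inequality.
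\end{proof}

\begin{lemma}\label{lem:compact}
Let $\theta_n\in\Theta$, and let $v_n\in\ell^2$ be sorted and bounded. Along a subsequence, $\theta_n\to\theta$ and $v_{n,j}\to w_j$ uniformly in $j$, where $\norm{w}\leq\liminf\norm{v_n}$, and $\sum_jf^{[l]}(v_{n,j},\theta_n)\to\sum_jf^{[l]}(w_j,\theta)$.
\end{lemma}

\begin{proof}
A diagonal argument gives convergence of each entry, and Fatou's lemma gives the bound on $\norm{w}$. Sorting implies $\norm{v_{n,j}}\leq C/\sqrt j$. The convergence is therefore uniform in $j$, and $\sum_{j>N}\norm{v_{n,j}}^l\leq CN^{-(l-2)/2}$ uniformly in $n$. The last claim follows because $l\geq3$.
\end{proof}

\begin{lemma}\label{lem:perturb}
Let $\Phi$ be a continuously differentiable map between Euclidean spaces with $\Phi(y_0)=0$ and a Jacobian of full row rank at $y_0$. Suppose that continuously differentiable maps $\Phi_n$ converge to $\Phi$, together with their first derivatives, uniformly near $y_0$. Then, for large $n$, $\Phi_n$ has a zero within distance $C\norm{\Phi_n(y_0)}$ of $y_0$.
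\end{lemma}

\begin{proof}
Let $B$ be a right inverse of the Jacobian. On a small ball around zero and for large $n$, the map $e\mapsto e-\Phi_n(y_0+Be)$ has Lipschitz constant at most $1/2$. It maps the closed ball of radius $2\norm{\Phi_n(y_0)}$ into itself and has a fixed point there.
\end{proof}

\begin{lemma}\label{lem:twosided}
Let $l\geq3$, and suppose that the moments of each degree at least $l$ are two-sided at $\theta$. Let $P(v)$ be the vector of the forms $g_a^{[k_a]}(v,\theta)$ with $k_a\geq l$. For every vector $y$ of the same dimension, there is a finite sequence $w$ such that $\sum_jP(w_j)=y$ and the Jacobian of this sum with respect to $w$ has full row rank.
\end{lemma}

\begin{proof}
For $\eta\neq0$, the polynomial $\eta\trans P$ takes both signs, since its part of highest degree does. This has two consequences. First, $\eta\trans P$ is not constant, so the columns of $\partial_{v\trans}P(v)$ span the whole space as $v$ varies. Some finite sequence therefore has a Jacobian of full row rank. By the inverse function theorem, the sums attained by such sequences contain an open ball, with center $y_0$ and radius $c>0$, say. Concatenating $N$ of them gives every point of the open ball with center $Ny_0$ and radius $Nc$.

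Second, the range of $P$ lies in no half-space through the origin, so the convex cone that it generates is the whole space. Choose $v_1,\ldots,v_J$ such that every vector is a nonnegative combination of the $P(v_j)$, and choose $N$ with $Nc>\sum_j\norm{P(v_j)}$. Write $y-Ny_0=\sum_jc_jP(v_j)$ with $c_j\geq0$. The vector $y-\sum_j\lfloor c_j\rfloor P(v_j)$ lies in the larger ball. Appending $\lfloor c_j\rfloor$ copies of each $v_j$ to a sequence attaining this vector proves the claim.
\end{proof}

In Appendices~\ref{app:low}--\ref{app:representation}, we fix a sample sequence for which
\begin{equation}
\begin{gathered}
X_n=o(n^{1/(2k)}),\qquad
\widehat\E[p(x)]\to\E[p(x)]\ \text{ if }\deg p\leq2k,\\
\widehat\E[p(x)]-\E[p(x)]=o(n^{-1/3})\ \text{ if }\deg p\leq k,
\end{gathered}
\label{eq:as}
\end{equation}
for all monomials $p$. These relations hold almost surely by the Borel--Cantelli lemma, the strong law of large numbers, and the law of the iterated logarithm. By the first relation, the other two remain true when any bounded number of terms is omitted from the averages. The arguments in these three appendices are deterministic.

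\section{Proof of Proposition~\ref{prop:low}}
\label{app:low}

We use the following result of \citet{DL} and \citet{Gelbrich}. If $x$ and $z$ are square-integrable random vectors of the same dimension and $\bbV(x)$ is nonsingular, then some affine function $Ax+c$ has the same mean and variance as $z$ and satisfies $\E[\norm{Ax+c-x}^2]\leq\E[\norm{z-x}^2]$. The expectations of $g_\low$ and $H_\low H_\low\trans$ depend only on first and second moments, so we may take $z^\circ=A_0x+c_0$.

In this proof, set $l_a=\max\{k_a,3\}$ and
\[
\Gamma_a(A,c,w)=\ind{l_a=3}\,\E[g_a(Ax+c,\theta^\circ)]+\sum_{j=1}^rg_a^{[l_a]}(w_j,\theta^\circ).
\]
By Lemma~\ref{lem:twosided}, there are $r$ and $w^\circ$ such that $\Gamma(A_0,c_0,w^\circ)=0$ and the components with $k_a\geq3$ have a Jacobian of full row rank with respect to $w$. The other components do not depend on $w$. Their derivative with respect to $(A,c)$ in the direction of the affine function $x\mapsto H_\low(A_0x+c_0,\theta^\circ)\trans\eta$ is $\E[H_\low H_\low\trans]\eta$. The Jacobian of $\Gamma$ therefore has full row rank.

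Let $\epsilon=n^{-1/3}$, and set $z_j=w_j/\epsilon$ for $j\leq r$ and $z_i=Ax_i+c$ for $i>r$. By \eqref{eq:as}, the functions $\epsilon^{l_a}\sum_ig_a(z_i,\theta^\circ)$ and their first derivatives converge locally uniformly in $(A,c,w)$ to $\Gamma_a$ and its derivatives. Lemma~\ref{lem:perturb} gives feasible points with $(A,c,w)\to(A_0,c_0,w^\circ)$. The first $r$ observations contribute $O(\epsilon)$ to the cost, so $\limsup\widehat Q_n^*\leq Q_\low(\theta^\circ)$.

For the population statement, choose independently of $x$ to set $z=w_j/\epsilon$ with probability $\epsilon^3$ for each $j$, and $z=Ax+c$ otherwise. As $\epsilon\to0$, the functions $\epsilon^{l_a-3}\E[g_a(z,\theta^\circ)]$ converge to $\Gamma_a$ in the same sense. The same argument gives $Q(\theta^\circ)\leq Q_\low(\theta^\circ)$, and the reverse inequality holds because $Q_\low$ has fewer constraints.

Finally, apply the result on affine functions to the empirical distribution of $(x_i,z_i)$ at a global minimizer. For large $n$, it gives $(A_n,c_n)$ with $\widehat\E[g_\low(A_nx+c_n,\widehat\theta_n)]=0$ and $\frac12\widehat\E[\norm{A_nx+c_n-x}^2]\leq\widehat Q_n^*$. The sequence $(A_n,c_n)$ is bounded because $\bbV(x)$ is nonsingular. Along any subsequence on which $(\widehat\theta_n,A_n,c_n)$ converges, the limit is feasible for the population problem with moments $g_\low$. Its parameter $\theta$ thus satisfies
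\[
Q_\low(\theta)\leq\liminf\widehat Q_n^*\leq\limsup\widehat Q_n^*\leq Q_\low(\theta^\circ)\leq Q_\low(\theta),
\]
which proves the remaining claims.

\section{Proofs of Proposition~\ref{prop:structure} and Theorem~\ref{thm:limit}}
\label{app:limit}

\subsection{Proof of Proposition~\ref{prop:structure}}

Part~(i) follows from Lemma~\ref{lem:twosided}. For part~(ii), take a minimizing sequence, sort the nonzero entries of each term, and apply Lemma~\ref{lem:compact}. The limit is feasible and attains $C^*$. It is nonzero by the definition of $\kappa$.

For part~(iii), suppose that a minimizer has more nonzero entries than there are moments of degree $k$. Then, $\sum_jc_jg^{[k]}(w_j,\theta)=0$ for some nonzero vector $(c_j)$ supported on finitely many of these entries. For small $\abs{\eta}$, replacing $w_j$ by $(1+\eta c_j)^{1/k}w_j$ preserves feasibility. The cost $\frac12\sum_j(1+\eta c_j)^{2/k}\norm{w_j}^2$ is strictly concave in $\eta$ and cannot have a minimum at $\eta=0$.

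\subsection{The Scaled Sample Problem}

Set $\epsilon=n^{-1/\kappa}$, so that $n\epsilon^\kappa=1$. Since $\kappa\leq k$, \eqref{eq:as} gives $\epsilon X_n^2\to0$. We write the constraints of \eqref{eq:primal} as $\cF_n=0$, where
\[
\cF_{n,a}=\epsilon^{l_a}\sum_{i=1}^ng_a(z_i,\theta).
\]
We call $\frac12\epsilon^2\sum_i\norm{z_i-x_i}^2$ the \emph{scaled cost}. Its minimum is $n^{1-2/\kappa}\widehat Q_n^*$.

Let $f$ be $g_a$ or a component of $\partial_\theta g_a$, let $l=l_a$, and let $\cB$ omit a bounded number of indices. Lemma~\ref{lem:taylor} with $R=C/\epsilon$ gives
\begin{equation}
\epsilon^l\sum_{i\in\cB}f(x_i+v_i/\epsilon,\theta)=\ind{l=\kappa}\,\E[f(x,\theta)]+\sum_{i\in\cB}f^{[l]}(v_i,\theta)+o(1),
\label{eq:first-order}
\end{equation}
uniformly over $\theta\in\Theta$ and bounded $v\in\ell^2$. Indeed, the two bounds in that lemma contribute $O(\epsilon X_n)$ and $O(\epsilon^{l-1-\kappa/2})$, and $l-1-\kappa/2\geq1/2$.

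Fix distinct indices $I=(I_1,\ldots,I_r)$, which may depend on $n$, and let $\cB$ be their complement. Fix $z_i=x_i+u_i$ for $i\in\cB$, and regard $\cF_n$ as a function of $\theta$ and $\omega_j=\epsilon z_{I_j}$, $j\leq r$. We have
\begin{equation}
\epsilon^lf(\omega_j/\epsilon,\theta)=f^{[l]}(\omega_j,\theta)+\epsilon f^{[l-1]}(\omega_j,\theta)+O(\epsilon^2)
\label{eq:homogeneous}
\end{equation}
for bounded $\omega_j$, and this relation may be differentiated with respect to $\omega_j$. Equations~\eqref{eq:first-order} and \eqref{eq:homogeneous} show that
\begin{equation}
\epsilon^2\sum_{i\in\cB}\norm{u_i}^2\to0
\quad\Longrightarrow\quad
\cF_n(\theta,\omega)\to F(\theta,\omega)\ \text{ together with first derivatives},
\label{eq:C1}
\end{equation}
uniformly over $\theta\in\Theta$ and bounded $\omega$.

\subsection{Proof of Theorem~\ref{thm:limit}}

We first show that there are regular points with cost arbitrarily close to $C^*$. This is immediate under~(a). Under~(b), Lemma~\ref{lem:twosided} with $l=\kappa$ gives a finite sequence $v$ with $\sum_jP(v_j)=0$ and a Jacobian of full row rank. Multiplying $v$ by a positive constant preserves both properties, so $\norm{v}$ can be taken arbitrarily small. Every neighborhood of $v$ is mapped onto a neighborhood of zero. For large $N$, there is thus a sequence $\widetilde v$ near $v$, still of full rank, with $\sum_jP(\widetilde v_j)=\sum_{j>N}P(w_j^\circ)$. The sequence $(w_1^\circ,\ldots,w_N^\circ,\widetilde v)$ is feasible at $\theta^\circ$ and has cost at most $C^*+\norm{\widetilde v}^2/2$. It is regular because the components of $F$ with $k_a<\kappa$ do not depend on $w$ and have full row rank with respect to $\theta$.

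Let $(\theta,w_1,\ldots,w_r)$ be regular. Take $I=(1,\ldots,r)$ and $u_i=0$ for $i>r$. By \eqref{eq:C1} and Lemma~\ref{lem:perturb}, with $\theta$ held fixed if it is not interior, $\cF_n$ has zeros converging to $(\theta,w)$. Their scaled cost $\frac12\sum_j\norm{\omega_j-\epsilon x_j}^2$ converges to $\norm{w}^2/2$. Hence, \eqref{eq:primal} is feasible for large $n$, and
\[
\limsup\tfrac12\norm{\widehat w_n}^2=\limsup n^{1-2/\kappa}\widehat Q_n^*\leq C^*.
\]

Since $\widehat w_n$ is bounded, feasibility and \eqref{eq:first-order} give $F(\widehat\theta_n,\widehat w_n)\to0$. By Lemma~\ref{lem:compact}, every subsequence has a further subsequence converging entry by entry to a point $(\theta,w)$ with $F(\theta,w)=0$. Along it,
\[
C^*\leq\tfrac12\norm{w}^2\leq\liminf\tfrac12\norm{\widehat w_n}^2\leq\limsup\tfrac12\norm{\widehat w_n}^2\leq C^*.
\]
The limit is therefore a minimizer, and $\norm{\widehat w_n}\to\norm{w}$. Convergence of the entries and of the norms implies convergence in $\ell^2$, which completes the proof.

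\section{Proof of Theorem~\ref{thm:representation}}
\label{app:representation}

\subsection{Expansions of the Constraints and the Cost}

Fix $\xi^*\in\Xi$, and define $\psi(x)=\sum_{a:\,l_a=\kappa}\nu_a^*\partial_zg_a(x,\theta^*)$. We keep the notation $I$, $\cB$, $u_i$, and $\omega$ of Appendix~\ref{app:limit}, and consider adjustments satisfying
\begin{equation}
\frac1n\sum_{i\in\cB}\norm{\epsilon^{2-\kappa}u_i-\psi(x_i)}^2\to0.
\label{eq:bulk}
\end{equation}
This condition implies
\begin{equation}
\epsilon^2\sum_{i\in\cB}\norm{u_i}^2=\epsilon^{\kappa-2}\big(\E[\norm{\psi(x)}^2]+o(1)\big)=2\epsilon D(\theta^*,\nu^*)+o(\epsilon).
\label{eq:bulk-cost}
\end{equation}

\begin{lemma}\label{lem:second}
Suppose that \eqref{eq:bulk} holds and that $(\theta_n,\omega_n,\nu_n)\to\xi^*$. Then, at $(\theta_n,\omega_n)$, we have
\begin{align}
\cF_n&=F+\epsilon\,\partial_\nu\cL_1(\xi^*)+o(\epsilon),
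\label{eq:second-F}\\
\partial_{(\theta,\omega)}(\nu_n\trans\cF_n)&=\partial_{(\theta,w)}(\nu_n\trans F)+\epsilon\,\partial_{(\theta,w)}\cL_1(\xi^*)+o(\epsilon).
\label{eq:second-dF}
\end{align}
If, in addition, $\cF_n(\theta_n,\omega_n)=0$ and $(\theta_n,\omega_n)-(\theta^*,w^*)=O(\epsilon X_n)$, then the scaled cost equals
\begin{equation}
C^*-\epsilon\,T(\xi^*,I)+o(\epsilon).
\label{eq:second-cost}
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ and $l$ be as in \eqref{eq:first-order}, and expand $\epsilon^l\sum_{i\in\cB}f(x_i+u_i,\theta_n)$ to first order in the $u_i$. By \eqref{eq:as} and $n^{-1/3}\leq\epsilon$, the constant term is $\epsilon^{l-\kappa}(\E[f(x,\theta_n)]+o(\epsilon))$. By \eqref{eq:bulk} and the Cauchy--Schwarz inequality, the linear term is $\epsilon^{l-2}(\E[\partial_zf(x,\theta^*)\trans\psi(x)]+o(1))$. The remainder is at most
\[
C\Big(\epsilon X_n+\epsilon\max_{i\in\cB}\norm{u_i}\Big)^{l-2}\epsilon^2\sum_{i\in\cB}\norm{u_i}^2,
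\]
which is $o(\epsilon)$ by \eqref{eq:bulk-cost}. Adding \eqref{eq:homogeneous} for $j\leq r$ gives
\begin{align*}
\epsilon^l\sum_{i=1}^nf(z_i,\theta_n)
&=\ind{l=\kappa}\,\E[f(x,\theta_n)]+\sum_jf^{[l]}(\omega_{n,j},\theta_n)\\
&\quad+\epsilon\Big(\ind{l=\kappa+1}\,\E[f(x,\theta^*)]+\sum_jf^{[l-1]}(w_j^*,\theta^*)\Big)\\
&\quad+\epsilon\,\ind{l=3}\,\E[\partial_zf(x,\theta^*)\trans\psi(x)]+o(\epsilon).
\end{align*}
Taking $f=g_a$ gives \eqref{eq:second-F}. Taking the components of $\partial_\theta g_a$, multiplying by $\nu_{n,a}$, and summing over $a$ gives the $\theta$ block of \eqref{eq:second-dF}. The $\omega$ block follows by differentiating \eqref{eq:homogeneous}.

For \eqref{eq:second-cost}, recall that $\epsilon^2X_n^2=o(\epsilon)$. By \eqref{eq:bulk-cost}, the scaled cost is
\[
\tfrac12\sum_j\norm{\omega_{n,j}-\epsilon x_{I_j}}^2+\epsilon D(\theta^*,\nu^*)+o(\epsilon)
=\tfrac12\norm{\omega_n}^2-\epsilon\sum_j(w_j^*)\trans x_{I_j}+\epsilon D(\theta^*,\nu^*)+o(\epsilon).
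\]
Stationarity of $\cL_0$ at $\xi^*$ gives $\cL_0(\theta_n,\omega_n,\nu^*)=C^*+O(\epsilon^2X_n^2)$. Feasibility and \eqref{eq:second-F} then give
\[
\tfrac12\norm{\omega_n}^2=\cL_0(\theta_n,\omega_n,\nu^*)+(\nu^*)\trans F(\theta_n,\omega_n)=C^*-\epsilon\,(\nu^*)\trans\partial_\nu\cL_1(\xi^*)+o(\epsilon).
\]
Since $\cL_1-D$ is linear in $\nu$ and $D$ is quadratic, we have $\nu\trans\partial_\nu\cL_1=\cL_1+D$. Substitution yields \eqref{eq:second-cost}.
\end{proof}

\subsection{First-Order Conditions at a Global Minimizer}

Nondegenerate minimizers are regular, so Theorem~\ref{thm:limit} applies. For each $n$, choose $\xi^*\in\Xi$ with $(\theta^*,w^*)$ nearest to $(\widehat\theta_n,\widehat w_n)$. Since $\Xi$ is finite, it suffices to work along a subsequence on which $\xi^*$ is constant. Let $I_1,\ldots,I_r$ index the first $r$ entries of $\widehat w_n$. Convergence in $\ell^2$ and $\epsilon X_n\to0$ give
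\[
\widehat\theta_n\to\theta^*,\qquad\omega_n\to w^*,\qquad\epsilon^2\sum_{i\in\cB}\norm{u_i}^2\to0.
\]
By \eqref{eq:C1}, the Jacobian of $\cF_n$ with respect to $(\theta,\omega)$ converges to a matrix of full row rank. For large $n$, the point $\widehat\theta_n$ is interior, and the Lagrange multiplier theorem gives $\nu_n$ such that
\begin{gather}
\partial_\theta(\nu_n\trans\cF_n)=0,\qquad
\omega_{n,j}-\epsilon x_{I_j}=\partial_{\omega_j}(\nu_n\trans\cF_n),\quad j\leq r,
\label{eq:kkt-outlier}\\
u_i=\sum_a\epsilon^{l_a-2}\nu_{n,a}\,\partial_zg_a(x_i+u_i,\widehat\theta_n),\quad i\in\cB.
\label{eq:kkt-bulk}
\end{gather}
Equation~\eqref{eq:kkt-outlier} and the full rank of the limiting Jacobian imply $\nu_n\to\nu^*$.

Let $\widetilde u_i$ be the right-hand side of \eqref{eq:kkt-bulk} with $x_i$ in place of $x_i+u_i$. The mean value theorem gives
\[
\norm{u_i-\widetilde u_i}\leq C\sum_a(\epsilon X_n+\epsilon\norm{u_i})^{l_a-2}\norm{u_i}=o(1)\norm{u_i}
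\]
uniformly over $i\in\cB$, and hence $\norm{u_i-\widetilde u_i}\leq o(1)\norm{\widetilde u_i}$ uniformly. We also have
\[
\max_{i\in\cB}\norm{\widetilde u_i}\leq C\sum_a\epsilon^{l_a-2}X_n^{l_a-1}\leq C\epsilon X_n^2\to0,
\]
which proves part~(i). The difference $\epsilon^{2-\kappa}\widetilde u_i-\psi(x_i)$ is a polynomial in $x_i$ of degree at most $k-1$ whose coefficients converge to zero. By \eqref{eq:as}, condition \eqref{eq:bulk} therefore holds for the $\widetilde u_i$, and so also for the $u_i$.

Write $\xi_n=(\widehat\theta_n,\omega_n,\nu_n)$, and let $e_I$ be the vector whose $w_j$ block is $x_{I_j}$ and whose other blocks are zero. Substituting \eqref{eq:second-F} and \eqref{eq:second-dF} into $\cF_n=0$ and \eqref{eq:kkt-outlier} gives
\[
\partial_\xi\cL_0(\xi_n)=\epsilon\big(\partial_\xi\cL_1(\xi^*)+e_I\big)+o(\epsilon).
\]
Because $\cL_0$ is three times continuously differentiable, the left-hand side is $K(\xi_n-\xi^*)+O(\norm{\xi_n-\xi^*}^2)$. Since $K$ is nonsingular and $\xi_n\to\xi^*$, we first obtain $\xi_n-\xi^*=O(\epsilon X_n)$. The quadratic remainder is then $O(\epsilon^2X_n^2)=o(\epsilon)$, so
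\[
\xi_n-\xi^*=\epsilon K^{-1}\big(\partial_\xi\cL_1(\xi^*)+e_I\big)+o(\epsilon).
\]
The $\theta$ block of this equation is part~(ii). Lemma~\ref{lem:second} also gives
\begin{equation}
n^{1-2/\kappa}\widehat Q_n^*=C^*-\epsilon\,T(\xi^*,I)+o(\epsilon).
\label{eq:value}
\end{equation}

\subsection{Selection of the Observations}

Let $(\xi^\dagger,I^\dagger)$ attain $T_n^*$, and work along a subsequence on which $\xi^\dagger=(\theta^\dagger,w^\dagger,\nu^\dagger)$ is constant. For $i\notin I^\dagger$, set $u_i=\epsilon^{\kappa-2}\psi(x_i)$, with $\psi$ defined from $\xi^\dagger$. Then, \eqref{eq:bulk} holds, \eqref{eq:C1} applies, and \eqref{eq:second-F} gives $\cF_n(\theta^\dagger,w^\dagger)=O(\epsilon)$. By Lemma~\ref{lem:perturb}, $\cF_n$ has a zero within $O(\epsilon)$ of $(\theta^\dagger,w^\dagger)$. By \eqref{eq:second-cost}, this feasible point has scaled cost $C^*-\epsilon T_n^*+o(\epsilon)$. Comparison with \eqref{eq:value} shows that $T(\xi^*,I)\geq T_n^*-o(1)$. Since $T(\xi^*,I)\leq T_n^*$, part~(iii) follows.

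\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

\subsection{Expansion of the Constraints}

Note that $n\delta_n=R_n^k$ and $\sqrt n=R_n^{k-1}$. By uniform integrability, the sample moments of degree at most $2k-2$ converge in probability to those of $\mu_x$. Chebyshev's inequality and $\sqrt n\,\delta_n\to\infty$ give $\widehat\E[g(x,\theta_0)]/\delta_n\xrightarrow{p}\tau\Delta$. The union bound and $n/R_n^{2k}\to0$ give $X_n/R_n\xrightarrow{p}0$. Place all samples on one probability space. Every subsequence has a further subsequence along which these limits hold almost surely, so it suffices to prove the conclusions for deterministic samples with these limits.

Write $H_i=H(x_i,\theta_0)$. Then, $n^{-1}\sum_iH_iH_i\trans\to M$ and $\max_i\norm{H_i}/\sqrt n\leq C(X_n/R_n)^{k-1}\to0$. For $z_i=x_i+R_nv_i$, the transport cost is $\delta_n^2\norm{v}^2/2$. Lemma~\ref{lem:taylor} with $l=k$ gives
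\begin{equation}
\frac{\widehat\E[g(z,\theta)]-\widehat\E[g(x,\theta)]}{\delta_n}=\frac1{\sqrt n}\sum_iH(x_i,\theta)v_i+\sum_ig^{[k]}(v_i,\theta)+o(1)=O(1),
\label{eq:local-one}
\end{equation}
uniformly over $\theta\in\Theta$ and bounded $v$. For $\theta=\theta_0+\delta_nh$ with bounded $h$, smoothness of the coefficients then gives
\begin{equation}
\frac{\widehat\E[g(z,\theta)]}{\delta_n}=\tau\Delta+Gh+\frac1{\sqrt n}\sum_iH_iv_i+S(v)+o(1).
\label{eq:local-two}
\end{equation}
Define $e(h,w)=\tau\Delta+Gh+S(w)$. Completing the square yields
\begin{equation}
\tfrac12\norm{w}^2+\tfrac12e(h,w)\trans M^{-1}e(h,w)=\Psi(w)+\tfrac12(h-h(w))\trans G\trans M^{-1}G(h-h(w)).
\label{eq:square}
\end{equation}

\subsection{Upper and Lower Bounds on the Cost}

Fix $w=(w_1,\ldots,w_r)$ and $h=h(w)$. Set $v_j=w_j$ for $j\leq r$ and $v_i=H_i\trans\eta/\sqrt n$ for $i>r$. The latter entries are uniformly small and have a bounded sum of squares, so $S(v)\to S(w)$. By \eqref{eq:local-two}, $\Phi_n(\eta)=\widehat\E[g(z,\theta)]/\delta_n$ converges to $e(h,w)+M\eta$ uniformly over bounded $\eta$. Let $\eta^*=-M^{-1}e(h,w)$. The continuous map $\eta\mapsto\eta-M^{-1}\Phi_n(\eta)$ equals $\eta^*+o(1)$ on the closed unit ball around $\eta^*$, so Brouwer's theorem gives zeros of $\Phi_n$ converging to $\eta^*$. At these feasible points, $\norm{v}^2/2\to\Psi(w)$ by \eqref{eq:square}. Since $\Psi$ is continuous and finite sequences are dense in $\ell^2$, we obtain $\limsup\widehat Q_n^*/\delta_n^2\leq\inf\Psi$.

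It follows that $\widehat w_n$ is bounded. Equation~\eqref{eq:local-one} gives $\widehat\E[g(x,\widehat\theta_n)]=O(\delta_n)$, so $\widehat\theta_n\to\theta_0$ by uniqueness of $\theta_0$. Because
\[
\widehat\E[g(x,\widehat\theta_n)]-\widehat\E[g(x,\theta_0)]=(G+o(1))(\widehat\theta_n-\theta_0)
\]
and $G$ has full column rank, $\widehat h_n=(\widehat\theta_n-\theta_0)/\delta_n$ is bounded. Number the observations so that $v=\widehat w_n$. By Lemma~\ref{lem:compact}, every subsequence has a further subsequence along which $\widehat h_n\to h$, $\sup_j\norm{\widehat w_{n,j}-w_j}\to0$, and $S(\widehat w_n)\to S(w)$. For fixed $N$, the first $N$ terms of the linear sum in \eqref{eq:local-two} converge to zero. Hence, $n^{-1/2}\sum_{i>N}H_i\widehat w_{n,i}\to-e(h,w)$. Multiplying by $e(h,w)\trans M^{-1}$ and applying the Cauchy--Schwarz inequality gives
\[
\liminf\sum_{i>N}\norm{\widehat w_{n,i}}^2\geq e(h,w)\trans M^{-1}e(h,w).
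\]
Adding the first $N$ terms and letting $N\to\infty$ shows that $\liminf\widehat Q_n^*/\delta_n^2$ is at least the left-hand side of \eqref{eq:square}. Together with the upper bound, this shows that $w$ minimizes $\Psi$, that $h=h(w)$, and that $\widehat Q_n^*/\delta_n^2\to\min\Psi$.

\subsection{The Threshold}

The set in \eqref{eq:tauc} is nonempty exactly when $\Delta\trans\Pi g^{[k]}(v,\theta_0)<0$ for some $v$. For $w$ in this set, let $\sigma=(S(w)\trans\Pi S(w))^{1/2}>0$. We have $\sigma\leq C\norm{w}^k$ and $-\Delta\trans\Pi S(w)\leq C\sigma$. The ratio in \eqref{eq:tauc} is thus at least a positive constant times $\sigma^{2/k-1}+\sigma\geq1$, so $\tau_c>0$. The identity
\[
2(\Psi(w)-\Psi(0))=\norm{w}^2+S(w)\trans\Pi S(w)+2\tau\Delta\trans\Pi S(w)
\]
gives part~(i) and the first claim of part~(ii). At a minimizer, $\Psi(w)\leq\Psi(0)$ implies $\norm{\Pi(\tau\Delta+S(w))}\leq C\tau$. Stationarity with respect to $w_j$ then gives $\norm{w_j}\leq C\tau\norm{w_j}^{k-1}$, which proves the lower bound for the nonzero entries.

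\end{document}
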